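\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\vx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\T}{\mathrm T}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\xinv}{x_{\mathrm{inv}}}
\newcommand{\xsp}{x_{\mathrm{sp}}}
\newcommand{\winv}{w_{\mathrm{inv}}}
\newcommand{\wsp}{w_{\mathrm{sp}}}

\title{Finite-sample valid and rate-optimal recalibration of conformal predictors from unlabeled examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
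\maketitle

\begin{abstract}
A conformal predictor calibrated on one distribution can lose its coverage on another, and labels for recalibrating it are often unavailable. Yilmaz and Heckel proposed Quantile Thresholded Confidence (QTC), which recalibrates from unlabeled examples, and showed that it is consistent for a binary model with two features. In this work, we obtain coverage of at least $1-\alpha$ at every sample size, with no error term, on a nonparametric class of shifts that contains this model. The class consists of the shifts that move the ranks of the classifier's confidence at least as much as the ranks of the conformal score. The number of classes is arbitrary, and the likelihood ratio need not be known, be bounded, or exist. QTC itself has this guarantee under an additional concavity condition, without which its miscoverage can approach $(1+\alpha)/2$. We propose a soft version of QTC that has the guarantee if and only if the shift belongs to the class. We also show that both methods attain the minimax rate for the coverage error.
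\end{abstract}

\section{Introduction}

Consider a fixed classifier with $L$ classes, $n$ labeled examples from a source distribution $\cP$, and $m$ unlabeled examples from a target distribution $\cQ$. We wish to construct sets of classes $\cC(\vx)$ such that
\begin{equation}\label{eq:cov}
\PP[y\in\cC(\vx)]\ge 1-\alpha ,
\end{equation}
where the probability is over both datasets and a new example $(\vx,y)\sim\cQ$. For $\cP=\cQ$, conformal prediction achieves~\eqref{eq:cov} at every sample size. For $\cP\ne\cQ$ an assumption is needed, since the labels of the target can change while its features do not.

Yilmaz and Heckel~\cite{YH} introduced QTC for this problem. It measures how the classifier's confidence changes from source to target and adjusts the calibration level accordingly. Their main theorem states that the coverage of the variant QTC-T tends to $1-\alpha$ as the datasets grow. The theorem concerns a logistic classifier on a binary model with one invariant and one spurious feature, one conformal predictor, and levels $\alpha$ below the source error rate. It leaves open whether~\eqref{eq:cov} holds for finite datasets, which other shifts can be handled, and how many examples are needed.

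\paragraph{Organization and contributions.}
We first describe a shift by two curves. The curve $G$ records the change of the confidence and can be estimated without target labels. The curve $H$ records the change of the conformal score. We then prove the following for any classifier and any continuously distributed score.
\begin{itemize}
\item QTC-T satisfies~\eqref{eq:cov} for all $n,m,\alpha$ if $H\le\varphi\le G$ for a concave nondecreasing function $\varphi$ (Theorem~\ref{thm:qtc}). No sample splitting is needed. Concavity cannot be dropped (Proposition~\ref{prop:fail}).
\item A new method, soft QTC, satisfies~\eqref{eq:cov} for all $n,m,\alpha$ if and only if $H\le G$ (Theorem~\ref{thm:soft}). It is therefore valid in finite samples on every shift on which QTC-T is asymptotically valid at all levels.
\item If $H=G$, the coverage of both methods given the data is within order $\sqrt{\alpha(1/m+\rho/n)}$ of $1-\alpha$, where $\rho$ measures the severity of the shift. No threshold estimate has a better worst-case rate (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
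\end{itemize}
Finally, we verify the conditions for several families of shifts. One of them contains the model of~\cite{YH}, now without a restriction on $\alpha$.

\paragraph{Related work.}
The analysis in~\cite{YH} adapts an argument of Garg et al.~\cite{Garg} for the model of Nagarajan et al.~\cite{NAN}. The closest later guarantee that we know is due to Doula~\cite{Dou}, who subtracts from $\alpha$ an upper bound on the one-sided Kolmogorov--Smirnov distance between the confidence distributions. His assumption compares only the largest deviations of $H$ and $G$ from the diagonal and is weaker than ours. However, his bound certifies coverage $1-\alpha$ only if that distance is at most $\alpha$, whereas we allow shifts of any size. Siahkali et al.~\cite{SVG} bound the coverage of calibration with pseudo-labels, up to a deficit that depends on the classifier's loss and the size of the shift. Kasa et al.~\cite{Kasa} rescale scores by an entropy statistic and evaluate the result empirically.

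Under a covariate shift with known likelihood ratio, weighted conformal prediction is valid~\cite{Tib}, and upper and lower bounds for its coverage given the data are known~\cite{Pou}. With an estimated ratio, the guarantee has an error term~\cite{LC}. For unrestricted unknown covariate shifts, nontrivial finite-sample guarantees are impossible, and doubly robust methods give asymptotic ones~\cite{QDT,YKT}. Finite-sample guarantees exist if the ratio depends on observed groups~\cite{BB} or lies in a known finite-dimensional space~\cite{GCC}. Our results need neither. Monotone likelihood ratios, one of our examples, have been used in robust risk evaluation~\cite{GBM}.

QTC-T has the form of the changes-in-changes quantile estimator of Athey and Imbens~\cite{AI}, and $H=G$ is their identifying relation. Consistency under $H=G$, and a root-$n$ rate for fixed smooth distributions, are thus not new. Our contributions are the finite-sample coverage guarantees, their converses, and the nonasymptotic minimax rate. Cauchois et al.~\cite{Cau} apply Jensen's inequality to a known curve relating source and target coverage, and we use it for an unknown one. Soft QTC borrows its finite-sample correction from conformal risk control~\cite{CRC}.

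\section{Background on conformal prediction}

Let $\pi_1(\vx),\dots,\pi_L(\vx)$ be the classifier's probability estimates, and call $s(\vx)=\max_\ell\pi_\ell(\vx)$ its confidence. A conformal predictor~\cite{VGS} thresholds a score $r$:
\[
\cC(\vx,\tau)=\{\ell: r(\vx,\ell)\le\tau\}.
\]
Thresholded Prediction Sets (TPS)~\cite{SLW} use $r(\vx,\ell)=1-\pi_\ell(\vx)$. Randomized predictors such as Adaptive Prediction Sets~\cite{RSC} also have this form, once the auxiliary randomness is included in $\vx$. Ordinary calibration takes for $\tau$ the $\lfloor\alpha(n+1)\rfloor$-th largest source score.

Throughout, $\alpha\in(0,1)$, all examples are independent, and $s$ and $r$ are fixed in advance. We assume that $s(\vx)$ and $r(\vx,y)$ have continuous distribution functions under $\cP$. In Theorems~\ref{thm:qtc}--\ref{thm:rate}, the confidence may be replaced by any other such statistic of $\vx$.

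\section{Coverage under distribution shifts and problem statement}\label{sec:problem}

We start with the model analyzed in~\cite{YH}. The label $y$ is uniform on $\{-1,1\}$ and $\vx=[\xinv,\xsp]$. The variables $y$, $y\xinv$ and $y\xsp$ are independent, and $y\xinv$ is uniform on $[\gamma,c]$ with $0\le\gamma<c$. The feature $\xsp\in\{-1,1\}$ equals $y$ with probability $p^\cP\in(1/2,1)$ on the source and $p^\cQ\in[0,1]$ on the target. With $\sig(z)=1/(1+e^{-z})$, the classifier is
\begin{equation}\label{eq:toy}
\pi_y(\vx)=\sig\big(y(\winv\xinv+\wsp\xsp)\big),\qquad \winv>0,\quad\wsp\ne0 .
\end{equation}
Call an example \emph{hard} if $y\wsp\xsp<0$, and let $h_\cP$ and $h_\cQ$ be the probabilities of this event. As a running example, take $\winv=\wsp=1$, $[\gamma,c]=[0,2]$, $h_\cP=0.05$ and $h_\cQ=0.5$. The TPS threshold with coverage $0.98$ on the source then has coverage $0.8$ on the target.

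To describe a general shift, we rank an example $(\vx,y)$ against an independent $(\vx',y')\sim\cP$:
\[
A=\cP\big(s(\vx')\le s(\vx)\big),\qquad B=\cP\big(r(\vx',y')\ge r(\vx,y)\big).
\]
Here the probabilities are over $(\vx',y')$ only. A small $A$ means low confidence, and a small $B$ means that the label is difficult to cover. If $(\vx,y)\sim\cP$, both ranks are uniform on $[0,1]$, with arbitrary dependence. For $u\ge0$, define
\[
G(u)=\cQ(A<u),\qquad H(u)=\cQ(B<u).
\]
These are the ROC curves for distinguishing the target from the source by the confidence and by the score, respectively. We write
\[
\Delta_+=\sup_u\big(H(u)-G(u)\big),\qquad \Delta=\sup_u|H(u)-G(u)|.
\]
Since $G(0)=H(0)=0$, we have $\Delta_+\ge0$, with equality if and only if $H\le G$.

\paragraph{Problem statement.}
Let $\err(\tau)=\cQ(y\notin\cC(\vx,\tau))$. We seek a threshold $\hat\tau$, computed from the two datasets, with two properties. It should be \emph{valid}, meaning that $\E\err(\hat\tau)\le\alpha$, which is~\eqref{eq:cov}. It should also be \emph{accurate}, meaning that $|\err(\hat\tau)-\alpha|$ is small with high probability. Since the sets are nested, accuracy places them between the sets of oracles calibrated on $\cQ$ at levels close to $\alpha$.

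\section{Methods}

Both methods below compute an index $J\in\{0,\dots,n\}$ and return the $J$-th largest source score as the threshold. For $J=0$ they return $\infty$.

\subsection{Quantile thresholded confidence}

Let $N_i$ be the number of source examples whose confidence is below that of the $i$-th target example. With $k=\lfloor\alpha(m+1)\rfloor$, QTC-T takes $J_\T$ to be the $k$-th smallest of $N_1,\dots,N_m$, and $J_\T=0$ if $k=0$. We denote its threshold by $\tau_\T$. Equivalently, with $\max\emptyset=0$,
\begin{equation}\label{eq:hard}
J_\T=\max\Big\{1\le j\le n:\ 1+\sum_{i=1}^m\ind{N_i<j}\le\alpha(m+1)\Big\}.
\end{equation}

This is the method of~\cite{YH}, whose estimate of the source level $\beta$ is $J_\T/n$, up to two conventions. They use $k=\lceil\alpha m\rceil$, which agrees with our choice if $\alpha m$ is an integer, and their formula gives empty sets if $J_\T=n$. Their aggregated method takes the minimum with a second estimate of $\beta$. That can only enlarge the sets, so it preserves our lower bounds on the coverage.

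\subsection{Soft quantile thresholded confidence}

Rule~\eqref{eq:hard} treats the counts $N_i$ as exact, although $\sqrt{N_i}$ has fluctuations of constant order due to the source sample. Soft QTC also counts, in part, the examples that such a fluctuation could have moved past $j$:
\begin{equation}\label{eq:soft}
J_\soft=\max\Big\{1\le j\le n:\ 1+\sum_{i=1}^m\kappa\big(\sqrt{N_i}-\sqrt j\big)\le\alpha(m+1)\Big\},
\end{equation}
where
\[
\kappa(z)=\min\big\{1,\,8e^{-z_+^2/3}\big\},\qquad z_+=\max\{z,0\}.
\]
We denote its threshold by $\tau_\soft$. The method has no tuning parameter. Since $\kappa(z)=1$ for $z\le z_0:=\sqrt{3\log8}\approx2.5$, we always have $J_\soft\le J_\T$.

\section{Theoretical results}

All proofs are in the appendix.

\subsection{Coverage at every sample size}

\begin{theorem}\label{thm:qtc}
(a) Suppose that $H\le\varphi\le G$ on $[0,1]$ for some concave nondecreasing function $\varphi$. Then, for all $n,m,\alpha$,
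\[
\E\err(\tau_\T)\le\alpha .
\]
(b) Suppose that $H(u)=G(u)=\omega u$ for $u\in[0,u_0]\subseteq[0,1]$, and that $d=\sqrt{\omega u_0}-\sqrt\alpha>0$. Then
\[
\E\err(\tau_\T)\ge\alpha-\frac1{m+1}-\frac{\omega}{n+1}-e^{-md^2/4}-2\omega e^{-nd^2/(12\omega)} .
\]
\end{theorem}

The method does not need to know $\varphi$. The proof uses exchangeability twice, once within each dataset, and connects the two uses by Jensen's inequality. The next result shows that the concavity needed for this step is a real restriction, even if $H=G$.

\begin{proposition}\label{prop:fail}
(a) Let $G$ be a continuous distribution function on $[0,1]$, with $G(0)=0$, that is not concave. There is a three-class problem for TPS with $H=G$ on which $\E\err(\tau_\T)>\alpha$ for some $n,m,\alpha$.

(b) For each $\alpha$, the supremum of $\E\err(\tau_\T)$ over all $n,m$ and all problems with $H=G$ is $(1+\alpha)/2$.
\end{proposition}

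Soft QTC removes the restriction. It requires no concavity, smoothness or continuity of the curves.

\begin{theorem}\label{thm:soft}
(a) For all $\cP,\cQ,n,m,\alpha$,
\[
\E\err(\tau_\soft)\le\alpha+\Delta_+ .
\]
(b) If $G(u)<\alpha<H(u)$ for some $u$, then $\liminf_{n,m\to\infty}\E\err(\hat\tau)\ge H(u)$ for $\hat\tau\in\{\tau_\T,\tau_\soft\}$.

In particular, soft QTC is valid for all $n,m,\alpha$ if and only if $H\le G$.
\end{theorem}

Taking $\alpha$ close to $G(u)$ in part (b) shows that the term $\Delta_+$ is sharp for every individual pair $\cP,\cQ$. The difficulty in part (a) is that the same source examples determine both the index and the threshold. We compare the random index to a cutoff that depends only on the target examples, including the test example, and is symmetric in them.

\subsection{Accuracy and optimality}

We say that $G$ is \emph{$\rho$-regular} if $t\mapsto\max\{\sqrt{G(t^2)},\sqrt\alpha/2\}$ is $\sqrt\rho$-Lipschitz on $[0,\infty)$. If $G$ is concave on $[0,\infty)$, then $G(u)/u$ is nonincreasing, and so
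\[
\sqrt{G(v)}-\sqrt{G(u)}\le\sqrt{G(u)/u}\,(\sqrt v-\sqrt u),\qquad 0<u\le v .
\]
A concave $G$ is therefore $\rho$-regular if $G(u)\le\rho u$ for all $u$. It is also $\rho$-regular with $\rho=\alpha/(4u_*)$ if $G(u_*)=\alpha/4$, which allows unbounded likelihood ratios. By the chain rule, any $K$-Lipschitz $G$ is $(4K^2/\alpha)$-regular.

\begin{theorem}\label{thm:rate}
Let $G$ be $\rho$-regular, let $\delta\in(0,1)$, and put
\[
\xi=\sqrt{\log(7/\delta)},\qquad \varepsilon=\frac{\xi+1}{\sqrt m}+(2\xi+7)\sqrt{\frac\rho n}.
\]
With probability at least $1-\delta$, both $\hat\tau=\tau_\T$ and $\hat\tau=\tau_\soft$ satisfy
\[
-\Delta-2\sqrt\alpha\,\varepsilon\ \le\ \err(\hat\tau)-\alpha\ \le\ \Delta_++2\sqrt\alpha\,\varepsilon+\varepsilon^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/4$, $\rho\ge2$, $\delta\in(0,1/4)$ and $\Delta_0\ge0$. For every estimator $\hat\tau$, possibly randomized, there is a binary problem for TPS with $G$ concave, $G(u)\le\rho u$ and $\Delta\le\Delta_0$ on which, with probability at least $\delta$,
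\[
|\err(\hat\tau)-\alpha|\ge\min\left\{\frac\alpha4,\ \max\left[\frac{\Delta_0}3,\ \frac17\sqrt{\alpha\Big(\frac1m+\frac\rho n\Big)\log\frac1{4\delta}}\,\right]\right\}.
\]
\end{theorem}

For such $\alpha$ and $\rho$, and for $\delta\le1/8$, the minimax error over $\rho$-regular problems with $\Delta\le\Delta_0$ is thus
\[
\Delta_0+\sqrt{\alpha\Big(\frac1m+\frac\rho n\Big)\log\frac1\delta}
\]
up to universal constants, whenever this quantity is at most $\alpha$. Both methods attain it without knowing $\rho$, $\Delta_0$ or $\delta$. The lower bound concerns this nonparametric class, not the parametric model~\eqref{eq:toy}.

\subsection{Distribution shift models}

The conditions on $G$ and $H$ follow from several direct assumptions on the shift.

\begin{proposition}\label{prop:models}
(a) \emph{Shifts toward low confidence.} If $\cQ$ has density $\omega(\vx,y)$ with respect to $\cP$, then for every score
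\[
\Delta_+\le\inf_{f\text{ nonincreasing}}\E_\cP\big|\omega(\vx,y)-f(s(\vx))\big| .
\]
If $\omega$ is itself a nonincreasing function of $s(\vx)$, then $H\le G$ and $G$ is concave.

(b) \emph{Reweighting of the error region.} Consider TPS with any number of classes. Let $D=\{s(\vx)<s_0\}$ for some $s_0$. Suppose that $\cQ=\omega\cP$ on subsets of $D$ for a constant $\omega$, and that outside $D$ the classifier is almost surely correct under both distributions. Then $H=G$, and $G(u)=\omega u$ for $u\le\cP(D)$.

(c) \emph{Location shifts.} Suppose that, for strictly increasing $f_1,f_2$, the variables $f_1(s)$ and $f_2(-r)$ are standard normal under $\cP$ and have laws $N(-\mu_s,1)$ and $N(-\mu_r,1)$ under $\cQ$. If $\mu_s\ge\max\{\mu_r,0\}$, then $H\le G$ and $G$ is concave.
\end{proposition}

Part (a) gives finite-sample validity for an infinite-dimensional family of unknown, possibly unbounded likelihood ratios, although the sets may be conservative. If $s$ is replaced by minus an independent estimate of the ratio, only the ordering induced by that estimate needs to be correct. In part (b), the target features outside $D$ are arbitrary. In part (c), the conditional distribution of the label may change.

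\begin{corollary}\label{cor:toy}
Consider TPS in the model~\eqref{eq:toy}, with any $\alpha\in(0,1)$ and $p^\cQ\in[0,1]$. Then $H=G$, soft QTC is valid for all $n,m$, and Theorem~\ref{thm:rate} holds with $\Delta=0$ and a finite $\rho$.

If $h_\cQ\ge h_\cP$, one can take $\rho=h_\cQ/h_\cP$, and QTC-T is also valid for all $n,m$. If moreover $\alpha$ is below the target error rate, Theorem~\ref{thm:qtc}(b) applies with $\omega=\rho$.
\end{corollary}

\subsection{Comparison to earlier guarantees}

Letting $n,m\to\infty$ in Corollary~\ref{cor:toy} recovers Theorem~1 of~\cite{YH}. The quantitative part of that result bounds the error of the estimate of $\beta$, for $m=n$, by
\[
\sqrt{2\log(16/\delta)/(n\,h_\cQ h_\cP^2)} .
\]
Consider the case $h_\cQ\ge h_\cP$, in which the shift reduces coverage. An error in $\beta$ changes the target coverage by $h_\cQ/h_\cP$ times as much. After this conversion, the leading term of Theorem~\ref{thm:rate} is smaller by a factor of order $\sqrt\alpha\,h_\cP^{3/2}$, and it includes the error of the final calibration step.

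In the running example with $\alpha=0.02$ and $n=m=5000$, the bound of~\cite{YH} exceeds one for $\delta=0.1$. The Kolmogorov--Smirnov distance between the confidence distributions is $0.45$, so the bound of~\cite{Dou} certifies a coverage of $0.55$ even with unlimited data. Theorem~\ref{thm:qtc} shows that the coverage of QTC-T lies between $0.98$ and $0.983$.

\section{Conclusion}

We showed that recalibration from unlabeled examples can retain the finite-sample guarantee of conformal prediction. QTC-T does so if a concave function separates the two curves of the shift, soft QTC does so exactly when $H\le G$, and both are accurate at the minimax rate. The condition $H\le G$ cannot in general be checked without target labels, and we do not claim that it holds on any particular benchmark. When it fails, $\Delta_+$ bounds the loss of coverage of soft QTC. We have not optimized constants, and soft QTC is noticeably more conservative than QTC-T when $J_\T$ is small.

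\appendix

\section{Notation and auxiliary results}

Let $(A_l,B_l)$, $l\le n$, be the ranks of the source examples, with order statistics $B_{(1)}<\dots<B_{(n)}$ and $B_{(0)}=0$. Let $a_1,\dots,a_m$ be the confidence ranks of the target examples, and let $a_{(k)}$ be the $k$-th smallest of them. Let $a_{m+1}$ be an independent copy of $a_1$. For $u\in[0,1]$, the counts
\[
N_A(u)=|\{l\le n:A_l<u\}|,\qquad N_B(u)=|\{l\le n:B_l\le u\}|
\]
are both $\mathrm{Bin}(n,u)$. For $0\le j\le n$, we have $B_{(j)}>u$ if and only if $N_B(u)<j$.

Ranks are monotone functions of the confidence and of the score. The uniform source ranks almost surely avoid the countably many atoms of the target ranks. Comparing a source and a target example by value or by rank therefore gives the same result. Hence, almost surely,
\begin{equation}\label{eq:reduce}
N_i=N_A(a_i),\qquad \err(\tau_\T)=H(U_\T),\qquad \err(\tau_\soft)=H(U_\soft),
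\end{equation}
where $U_\T=B_{(J_\T)}$ and $U_\soft=B_{(J_\soft)}\le U_\T$.

\begin{lemma}\label{lem:exch}
Fix $u\in[0,1]$ and add an independent source example $(A_{n+1},B_{n+1})$. Let $R$ be the position of $B_{n+1}$ in the increasing ordering of $B_1,\dots,B_{n+1}$, and let $J^+=N_A(u)+\ind{A_{n+1}<u}$. Then
\[
u-\E B_{(N_A(u))}=\PP[A_{n+1}<u,\ R=J^+]\in\Big[0,\frac1{n+1}\Big].
\]
\end{lemma}
\begin{proof}
Since $B_{n+1}$ is uniform and independent of the first $n$ examples,
\[
\E B_{(N_A(u))}=\PP[B_{n+1}<B_{(N_A(u))}]=\PP[R\le N_A(u)] .
\]
The count $J^+$ is a symmetric function of the $n+1$ exchangeable pairs, so $R$ is uniform on $\{1,\dots,n+1\}$ given $J^+$. Thus $\PP[R\le J^+]=\E J^+/(n+1)=u$ and $\PP[R=J^+]\le1/(n+1)$. The event $\{N_A(u)<R\le J^+\}$ equals $\{A_{n+1}<u,\ R=J^+\}$.
\end{proof}

For binomial variables, the next bounds are due to Okamoto~\cite{Oka}.

\begin{lemma}\label{lem:sqrt}
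Let $S$ be a sum of independent $[0,1]$-valued variables, and let $\mu=\E S$. For $\xi\ge0$,
\[
\PP[\sqrt S\ge\sqrt\mu+\xi]\le e^{-2\xi^2},\qquad \PP[\sqrt S\le\sqrt\mu-\xi]\le e^{-\xi^2}.
\]
\end{lemma}
\begin{proof}
The case $\mu=0$ is trivial. Let $f(v)=2v^2\log v-v^2+1$. Since $\E e^{\lambda S}\le\exp(\mu(e^\lambda-1))$, Chernoff's method bounds $\PP[S\ge\mu v^2]$ for $v\ge1$, and $\PP[S\le\mu v^2]$ for $0\le v\le1$, by $e^{-\mu f(v)}$. The inequality $v\log v\ge v-1$ gives $f(v)\ge(v-1)^2$. It also gives $f'(v)=4v\log v\ge4(v-1)$, so that $f(v)\ge2(v-1)^2$ for $v\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:qtc}}

Both parts are trivial for $k=0$, so let $k\ge1$. Then $J_\T=N_A(a_{(k)})$.

\paragraph{Part (a).}
The variable $a_{(k)}$ is independent of the source data, so Lemma~\ref{lem:exch} gives $\E[U_\T\mid a_{(k)}]\le a_{(k)}$. By Jensen's inequality and the monotonicity of $\varphi$,
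\[
\E[H(U_\T)\mid a_{(k)}]\le\E[\varphi(U_\T)\mid a_{(k)}]\le\varphi(a_{(k)})\le G(a_{(k)}).
\]
Next, $\E G(a_{(k)})=\PP[a_{m+1}<a_{(k)}]$. This event says that at most $k$ of $a_1,\dots,a_{m+1}$ are less than or equal to $a_{m+1}$. At most $k$ of the $m+1$ indices can have that property, so by exchangeability
\begin{equation}\label{eq:rank}
\PP[a_{m+1}<a_{(k)}]\le\frac k{m+1}\le\alpha .
\end{equation}

\paragraph{Part (b).}
Define $u_1<u_0$ by $\sqrt{\omega u_1}=\sqrt\alpha+d/2$. Put $v=\min\{a_{(k)},u_1\}$ and $U'=B_{(N_A(v))}\le U_\T$. Then $H(U_\T)\ge\omega U'-\omega\ind{U'>u_0}$, and Lemma~\ref{lem:exch} yields
\[
\E H(U_\T)\ge\E[\omega v]-\frac\omega{n+1}-\omega\,\PP[U'>u_0].
\]
Since $G$ is linear on $[0,u_0]$, the variable $\omega v$ is distributed as $\min\{V,\omega u_1\}$, where $V$ is the $k$-th smallest of $m$ uniform variables. Using $k-1\le\alpha m$ and Lemma~\ref{lem:sqrt},
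\[
\E[\omega v]\ge\frac k{m+1}-\PP[\mathrm{Bin}(m,\omega u_1)\le k-1]\ge\alpha-\frac1{m+1}-e^{-md^2/4}.
\]
Finally, let $z=\sqrt{nu_0}-\sqrt{nu_1}=(d/2)\sqrt{n/\omega}$. If $U'>u_0$, then $N_B(u_0)<N_A(u_1)$. As $1/\sqrt6+1/\sqrt3<1$, this requires
\[
\sqrt{N_A(u_1)}\ge\sqrt{nu_1}+z/\sqrt6\quad\text{or}\quad\sqrt{N_B(u_0)}\le\sqrt{nu_0}-z/\sqrt3 .
\]
By Lemma~\ref{lem:sqrt}, $\PP[U'>u_0]\le2e^{-z^2/3}=2e^{-nd^2/(12\omega)}$. \qed

\section{Proof of Theorem~\ref{thm:soft}}

Write $J=J_\soft$. By~\eqref{eq:reduce}, part (a) follows once we show that
\begin{equation}\label{eq:goal}
\E G(U_\soft)=\PP[N_B(a_{m+1})<J]\le\alpha .
\end{equation}
In Steps 1--3 we condition on $a_1,\dots,a_{m+1}$, so that only the source data are random. For $i\le m+1$, put $\theta_i=\sqrt{na_i}$ and $N_i=N_A(a_i)$.

\paragraph{Step 1, a symmetric cutoff:}
Define
\[
F(t)=|\{i\le m+1:\theta_i\le t\}|+\frac12\sum_{i\le m+1:\ \theta_i>t}\kappa(z_0+\theta_i-t),\qquad t\in\mathbb R .
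\]
This function is nondecreasing and right-continuous. It tends to $0$ as $t\to-\infty$ and equals $m+1$ for large $t$. Hence $t^*=\min\{t:F(t)\ge\alpha(m+1)\}$ exists, and it is symmetric in $a_1,\dots,a_{m+1}$. Set
\[
p_i=\begin{cases}1&\text{if }\theta_i<t^*,\\ \frac12\kappa(z_0+\theta_i-t^*)&\text{if }\theta_i\ge t^*.\end{cases}
\]
The sum of the $p_i$ is the left limit of $F$ at $t^*$, so
\begin{equation}\label{eq:budget}
\sum_{i=1}^{m+1}p_i\le\alpha(m+1)\le F(t^*).
\end{equation}

\paragraph{Step 2, a tail bound for the index:}
We claim that for every $\xi>0$,
\begin{equation}\label{eq:tail}
\PP\big[J\ge1,\ \sqrt J\ge t^*-z_0+\xi\big]\le3e^{-2\xi^2}.
\end{equation}
Call $i$ \emph{inflated} if $\sqrt{N_i}\ge\theta_i+\xi$. By Lemma~\ref{lem:sqrt}, each index is inflated with probability at most $e^{-2\xi^2}$. Let $I=\{i\le m+1:\theta_i\le t^*\}$. Give each $i\notin I$ the weight $\kappa_i=\kappa(z_0+\theta_i-t^*)>0$, and let $W$ be the total weight. Consider two events:
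\begin{itemize}
\item $I$ is nonempty, and an index in $I$ with the largest $\theta_i$, fixed in advance, is inflated.
\item $W>0$, and the inflated indices outside $I$ have total weight at least $W/2$.
\end{itemize}
The first has probability at most $e^{-2\xi^2}$. By Markov's inequality, the second has probability at most $2e^{-2\xi^2}$.

Suppose that neither occurs, and let $j\ge1$ satisfy $\sqrt j\ge t^*-z_0+\xi$. Since $N_A$ is monotone, every $i\in I$ has $\sqrt{N_i}<t^*+\xi$, and hence $\kappa(\sqrt{N_i}-\sqrt j)=1$. Every non-inflated $i\notin I$ has $\sqrt{N_i}-\sqrt j<z_0+\theta_i-t^*$, and hence $\kappa(\sqrt{N_i}-\sqrt j)\ge\kappa_i$. If $W>0$, it follows that
\[
1+\sum_{i=1}^m\kappa(\sqrt{N_i}-\sqrt j)\ge\sum_{i=1}^{m+1}\kappa(\sqrt{N_i}-\sqrt j)>|I|+\frac W2=F(t^*)\ge\alpha(m+1).
\]
If $W=0$, the left side equals $m+1>\alpha(m+1)$. In both cases $j$ violates the constraint in~\eqref{eq:soft}, which proves~\eqref{eq:tail}.

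\paragraph{Step 3, the conditional miscoverage:}
We show that $\PP[N_B(a_{m+1})<J]\le p_{m+1}$. This is trivial if $\theta_{m+1}<t^*$. Otherwise let $z=z_0+\theta_{m+1}-t^*\ge z_0$. If $N_B(a_{m+1})<J$, then $J\ge1$, and either $\sqrt J\ge t^*-z_0+z/\sqrt6$ or
\[
\sqrt{N_B(a_{m+1})}<t^*-z_0+\frac z{\sqrt6}=\theta_{m+1}-z+\frac z{\sqrt6}\le\theta_{m+1}-\frac z{\sqrt3}.
\]
By~\eqref{eq:tail}, Lemma~\ref{lem:sqrt} and a union bound,
\[
\PP[N_B(a_{m+1})<J]\le3e^{-z^2/3}+e^{-z^2/3}=\tfrac12\kappa(z)=p_{m+1}.
\]
No independence between $N_A$ and $N_B$ was used.

\paragraph{Step 4, averaging:}
We now average over $a_1,\dots,a_{m+1}$. Since $t^*$ is symmetric, all $p_i$ have the same expectation. By~\eqref{eq:budget}, $\E p_{m+1}\le\alpha$, which proves~\eqref{eq:goal}.

\paragraph{Part (b).}
The assumption forces $u\in(0,1]$. Fix $u'\in(0,u)$ and let $j=\lceil u'n\rceil$. Then
\[
\frac1m\sum_{i=1}^m\kappa(\sqrt{N_i}-\sqrt j)\le\frac1m\sum_{i=1}^m\ind{a_i<u}+\kappa\big(\sqrt{N_A(u)}-\sqrt j\big),
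\]
and the right side tends to $G(u)<\alpha$ in probability. With probability tending to one, we thus have $U_\T\ge U_\soft\ge B_{(j)}$. Moreover, $B_{(j)}\to u'$ in probability. Since $u'<u$ is arbitrary and $H$ is nondecreasing and left-continuous, the claim follows from~\eqref{eq:reduce}. \qed

\section{Proof of Theorem~\ref{thm:rate}}

Put $\sigma=\sqrt{\rho/n}$, $\theta_i=\sqrt{na_i}$ and
\[
g(t)=\max\Big\{\sqrt{G(t_+^2/n)},\ \sqrt\alpha/2\Big\}.
\]
The function $g$ is nondecreasing and $\sigma$-Lipschitz. It equals $\sqrt\alpha/2$ for $t\le0$ and $1$ for $t\ge\sqrt n$. By~\eqref{eq:reduce} and $U_\soft\le U_\T$, it suffices to show that
\[
G(U_\T)\le(\sqrt\alpha+\varepsilon)^2\qquad\text{and}\qquad G(U_\soft)\ge\alpha-2\sqrt\alpha\,\varepsilon
\]
outside an event of probability $7e^{-\xi^2}=\delta$. All tail bounds below come from Lemma~\ref{lem:sqrt}.

\paragraph{Step 1, the upper bound:}
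We may assume that $k\ge1$ and $\sqrt\alpha+\varepsilon<1$. Choose $t_1>0$ with $g(t_1)=\sqrt\alpha+(\xi+1)/\sqrt m$. Then $g(t_1+2\xi)\le\sqrt\alpha+\varepsilon<1$, so $t_1+2\xi<\sqrt n$. Outside an event of probability $3e^{-\xi^2}$,
\begin{gather*}
|\{i\le m:\theta_i<t_1\}|^{1/2}>\sqrt m\,g(t_1)-\xi=\sqrt{\alpha m}+1\ge\sqrt k,\\
\sqrt{N_A(t_1^2/n)}<t_1+\xi<\sqrt{N_B((t_1+2\xi)^2/n)} .
\end{gather*}
The first line gives $J_\T\le N_A(t_1^2/n)$. The second then gives $U_\T\le(t_1+2\xi)^2/n$. Hence $\sqrt{G(U_\T)}\le g(t_1+2\xi)\le\sqrt\alpha+\varepsilon$.

\paragraph{Step 2, the lower bound:}
We may assume that $\varepsilon<\sqrt\alpha/2$. Choose $t_2\in(0,\sqrt n)$ with
\[
g(t_2)=\sqrt\alpha-(\xi+1)/\sqrt m-\sqrt2\,\sigma,
\]
and put $t_3=t_2-2\xi-5$. Then $g(t_3)\ge\sqrt\alpha-\varepsilon>\sqrt\alpha/2$. Therefore $t_3>0$ and $G(t_3^2/n)\ge(\sqrt\alpha-\varepsilon)^2$. The integer $j=\lfloor(t_2-\xi-4)^2\rfloor$ lies in $\{1,\dots,n\}$ and satisfies $\sqrt j\ge t_3+\xi$.

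Let $Z_i=\min\{1,e^{t_2-\theta_i}\}$. With an independent standard exponential variable $X$, Minkowski's inequality gives
\[
\E Z_i=\PP[\theta_i<t_2+X]\le\E\big(g(t_2)+\sigma X\big)^2\le\big(g(t_2)+\sqrt2\,\sigma\big)^2 .
\]
Since $\sum_{l\ge0}e^{-(\xi+l)^2}\le2e^{-\xi^2}$, the following all hold outside an event of probability $4e^{-\xi^2}$:
\begin{align}
\Big(\sum_{i=1}^mZ_i\Big)^{1/2}&<\sqrt m\,\big(g(t_2)+\sqrt2\,\sigma\big)+\xi=\sqrt{\alpha m}-1,\label{eq:e1}\\
\sqrt{N_A((t_2+2l)^2/n)}&>t_2+l-\xi\quad\text{for all integers }l\ge0\text{ with }t_2+2l\le\sqrt n,\label{eq:e2}\\
\sqrt{N_B(t_3^2/n)}&<t_3+\xi\le\sqrt j.\label{eq:e3}
\end{align}
If $\theta_i\in[t_2+2l,t_2+2l+2)$, then~\eqref{eq:e2} gives $\sqrt{N_i}-\sqrt j>l+4$, and so
\[
\kappa(\sqrt{N_i}-\sqrt j)\le8e^{-(l+4)^2/3}\le e^{-2l-2}\le Z_i .
\]
If $\theta_i<t_2$, then $\kappa(\sqrt{N_i}-\sqrt j)\le1=Z_i$. By~\eqref{eq:e1}, $1+\sum_iZ_i\le\alpha m$, so $j$ satisfies the constraint in~\eqref{eq:soft} and $J_\soft\ge j$. By~\eqref{eq:e3}, $U_\soft>t_3^2/n$. Hence $G(U_\soft)\ge(\sqrt\alpha-\varepsilon)^2\ge\alpha-2\sqrt\alpha\,\varepsilon$. \qed

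\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1, construction:}
Let $x\in[0,1]$, $y\in\{-1,1\}$, $\pi_y(x)=(1+yx)/2$ and $h=2\alpha/\rho$. Under $\cP_\eta$, the feature is uniform. Under $\cQ_{\omega,\eta}$, it has density $\omega$ on $[0,h)$ and $(1-\omega h)/(1-h)$ on $[h,1]$. Under both, $y=-1$ with conditional probability $\eta\ind{x<h}$.

The base problem is $(\cP_{3/4},\cQ_{\rho,3/4})$. For $\lambda\in(0,1/2]$ and $\eta'=3(1-\lambda)/4$, consider the alternatives
\[
\text{(i) }(\cP_{3/4},\cQ_{(1-\lambda)\rho,\,3/4}),\qquad
\text{(ii) }(\cP_{\eta'},\cQ_{\rho,\eta'}),\qquad
\text{(iii) }(\cP_{3/4},\cQ_{\rho,\eta'}).
\]
In all four problems $A=x$ and $1\le\omega\le\rho$, so $G$ is concave and $G(u)\le\rho u$. By Proposition~\ref{prop:models}(b), $\Delta=0$ in the base problem and in (i) and (ii). Problem (iii) has the same source and the same $G$ as the base problem, and its target is at total variation distance $3\alpha\lambda/2$ from the base target. Thus it has $\Delta\le3\alpha\lambda/2$.

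\paragraph{Step 2, separation:}
Under $\cQ_{\omega,\eta}$, we have $\err(\tau)=\omega\eta\,(h+1-2\tau)_+$ for $\tau\ge1/2$, and $\err(\tau)\ge\omega\eta h$ for $\tau<1/2$. Let $\err_0$ refer to the base problem, where $\omega\eta h=3\alpha/2$, and let $\err_1$ refer to any of the alternatives. On the event $E=\{|\err_0(\hat\tau)-\alpha|<\alpha\lambda/2\}$ we must have $\hat\tau\ge1/2$, and therefore
\[
\err_1(\hat\tau)=(1-\lambda)\err_0(\hat\tau)<(1-\lambda)(1+\lambda/2)\alpha\le\alpha-\alpha\lambda/2 .
\]

\paragraph{Step 3, testing:}
Let $\PP_0$ and $\PP_1$ be the laws of the data and the estimator's randomness. The Bretagnolle--Huber inequality~\cite[Chapter 2]{Tsy} states that
\[
\PP_0[E^c]+\PP_1[E]\ge\tfrac12\exp\big(-\mathrm{KL}(\PP_1\|\PP_0)\big).
\]
If the divergence is at most $\Lambda=\log(1/(4\delta))$, then on one of the two problems the error is at least $\alpha\lambda/2$ with probability at least $\delta$. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. The divergence is therefore at most $4m\alpha\lambda^2$ in case (i), at most $3nh\lambda^2=6n\alpha\lambda^2/\rho$ in case (ii), and zero in case (iii). In the three cases we may thus take $\lambda$ to be the minimum of $1/2$ and, respectively,
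\[
\sqrt{\frac{\Lambda}{6\alpha m}},\qquad\sqrt{\frac{\Lambda\rho}{6\alpha n}},\qquad\frac{2\Delta_0}{3\alpha}.
\]
Choose the case with the largest $\lambda$. The claim follows from $\max\{1/m,\rho/n\}\ge(1/m+\rho/n)/2$ and $\sqrt{48}<7$. \qed

\section{Proof of Proposition~\ref{prop:fail}}

Any joint laws of the ranks, with uniform marginals under $\cP$, can be realized by TPS with three classes. Take $\vx=(a,b)\in[0,1]^2$, $y=2$ and
\[
\pi(\vx)=\Big(\frac12+\frac a4,\ \frac b4,\ \frac12-\frac{a+b}4\Big).
\]
Then $(A,B)=(a,b)$. Under $\cQ$, we let $a=b$ have distribution function $G$, so that $H=G$. It remains to choose the dependence under $\cP$.

\paragraph{Part (a).}
On some interval $[u_1,u_2]$, the function $G$ falls strictly below its chord $\ell$ at some point. For small $c_2>0$, the function $G(u)-\ell(u)-c_2(u-u_1)(u-u_2)$ then has an interior minimizer $u_0$. Hence, for some $c_1$,
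\begin{equation}\label{eq:touch}
G(u)\ge G(u_0)+c_1(u-u_0)+c_2(u-u_0)^2,\qquad u\in[u_1,u_2].
\end{equation}
Let $\eta=(1-u_0)/2$ and $0<\lambda<\min\{\eta,u_0-u_1,u_2-u_0\}$. Under $\cP$, set $A=B+\eta\bmod1$. Then $A<u_0$ implies $|B-u_0|>\lambda$.

Put $U_n=B_{(N_A(u_0))}$. The event $|U_n-u_0|>\lambda$ requires $N_B(u_0+\lambda)<N_A(u_0)$ or $N_B(u_0-\lambda)\ge N_A(u_0)$. By Hoeffding's inequality, it has probability at most $2e^{-n\lambda^2/2}$. On the event in Lemma~\ref{lem:exch}, we have $U_{n+1}=B_{n+1}$ and $|B_{n+1}-u_0|>\lambda$. Thus $|\E U_n-u_0|\le2e^{-n\lambda^2/2}$ as well.

With probability at least $1/2$, no $B_l$ lies within $1/(4n)$ of $u_0$. So $\E(U_n-u_0)^2\ge1/(32n^2)$ for large $n$. Taking expectations in~\eqref{eq:touch} gives
\[
\E G(U_n)\ge G(u_0)+\frac{c_2}{32n^2}-O(e^{-n\lambda^2/2}).
\]
We can therefore fix $n$ and $\alpha$ with $G(u_0)<\alpha<\E G(U_n)$. As $m\to\infty$, we have $a_{(k)}\ge u_0$, and hence $U_\T\ge U_n$, with probability tending to one. Thus $\E G(U_\T)>\alpha$ for large $m$.

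\paragraph{Part (b).}
For the upper bound, assume that $k\ge1$. For fixed $u$, the difference $N_A(u)-N_B(u)$ is a sum of independent centered variables with values in $\{-1,0,1\}$, so its law is symmetric. Hence $\PP[U_\T>a_{(k)}\mid a_1,\dots,a_{m+1}]\le1/2$. With $p=\PP[a_{m+1}<a_{(k)}]$, inequality~\eqref{eq:rank} gives
\[
\E G(U_\T)=\PP[a_{m+1}<U_\T]\le p+\frac{1-p}2\le\frac{1+\alpha}2 .
\]

For the lower bound, let $A$ and $B$ be independent under $\cP$, and let $m=n\to\infty$. Let $G$ spread mass $\alpha'<\alpha$ uniformly over $[0,1/4]$ and the remaining mass uniformly over $[1/2,1/2+n^{-2}]$. With probability tending to one, $a_{(k)}\ge1/2$ and $U_\T\ge B_{(N_A(1/2))}>1/4$. By the central limit theorem,
\[
\PP\big[B_{(N_A(1/2))}>1/2+n^{-2}\big]=\PP\big[N_B(1/2+n^{-2})<N_A(1/2)\big]\to1/2 .
\]
Thus $\liminf\E G(U_\T)\ge(1+\alpha')/2$. Now let $\alpha'\uparrow\alpha$. \qed

\section{Proofs for the distribution shift models}

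\paragraph{Proof of Proposition~\ref{prop:models}.}
Part (a) is the Neyman--Pearson argument. Let $f$ be nonincreasing with $f(s)$ integrable. Under $\cP$, we have $f(s)=\tilde f(A)$ almost surely, where $\tilde f$ is the composition of $f$ with the quantile function of $s$. For $u\in(0,1)$, the variable $Z=\ind{B<u}-\ind{A<u}$ has mean zero under $\cP$, and $(\tilde f(A)-\tilde f(u))Z\le0$. Hence $\E_\cP[f(s)Z]\le0$, and
\[
H(u)-G(u)=\E_\cP[\omega Z]\le\E_\cP[(\omega-f(s))Z]\le\E_\cP|\omega-f(s)| .
\]
For $u\ge1$, both curves equal one. If $\omega=f(s)$, then $G(u)=\int_0^u\tilde f$ on $[0,1]$, which is concave.

For part (b), let $u_0=\cP(D)$. We always have $\pi_y\le s$, with equality almost surely outside $D$. So $D=\{\pi_y<s_0\}$ almost surely, and the source distribution functions of $\pi_y$ and $s$ agree on $[s_0,\infty)$. Consequently, $A=B\ge u_0$ outside $D$, almost surely under $\cQ$. Up to $\cP$-null sets, $D=\{A<u_0\}=\{B<u_0\}$, and so
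\[
\cQ(\{A<u\}\cap D)=\omega\min\{u,u_0\}=\cQ(\{B<u\}\cap D).
\]
Adding the contributions of $D$ and its complement proves both claims.

For part (c), let $\Phi$ be the standard normal distribution function. Then $G(u)=\Phi(\Phi^{-1}(u)+\mu_s)$ and $H(u)=\Phi(\Phi^{-1}(u)+\mu_r)\le G(u)$. The derivative $G'(u)=\exp(-\mu_s\Phi^{-1}(u)-\mu_s^2/2)$ is nonincreasing. \qed

\paragraph{Proof of Corollary~\ref{cor:toy}.}
The margin $z=y(\winv\xinv+\wsp\xsp)$ is uniform on $I_-=\winv[\gamma,c]-|\wsp|$ for hard examples, and on $I_+=\winv[\gamma,c]+|\wsp|$ for the others. We have $\pi_y=\sig(z)$ and $s=\sig(|z|)$. Take $s_0=\sig(|\wsp|)$.

Every example with $s<s_0$ is hard, and the law of a hard example is the same under both distributions. Thus $\cQ=(h_\cQ/h_\cP)\cP$ on $D$. Since $z>-|\wsp|$ almost surely, $s\ge s_0$ implies $z>0$, so the classifier is correct outside $D$. Proposition~\ref{prop:models}(b) now shows that $H=G$. It also shows that both curves are linear up to the height $\cQ(D)$, which is at least the target error rate.

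From left to right, the likelihood ratio of $z$ equals $h_\cQ/h_\cP$ on $I_-\setminus I_+$, one on $I_-\cap I_+$, and $(1-h_\cQ)/(1-h_\cP)$ on $I_+\setminus I_-$. Since $B$ is the source distribution function evaluated at $z$, the curve $H$ is continuous and piecewise linear with these slopes. It is thus Lipschitz, and hence $\rho$-regular for a finite $\rho$. If $h_\cQ\ge h_\cP$, the slopes are nonincreasing, so $G=H$ is concave and $G(u)\le(h_\cQ/h_\cP)u$. The claims follow from Theorems~\ref{thm:qtc}--\ref{thm:rate}. \qed

\end{document}
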